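# Order-Optimal Hessian Leakage in Distributed Time-Varying Resource Allocation Over Public Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—Networked $n$th-order integrators can track the solution of a time-varying quadratic resource allocation problem without transmitting their Hessian matrices. This article asks whether they can do so without revealing them. The data have $n$ bounded derivatives, messages are sent in sequence, no secret keys are shared, and a computationally unbounded eavesdropper reads every link. Leakage is the Bhattacharyya distance between the message distributions of two problem instances. For instances with identical optimal trajectories and Hessians at most $\eta$ apart, the least worst-case leakage at tracking error $\epsilon$ over a horizon $L\ge1$ is shown to be $\Theta(L\eta^2\epsilon^{-1/n})$ for small $\epsilon$ and $\eta$. The lower bound allows arbitrary randomized messages, and an algorithm exchanging only vectors attains it. Next, two Hessian trajectories are fixed, and the optimal trajectories are required to agree up to $O(\epsilon^{1+1/n})$. The least leakage is then asymptotically at least of order $\epsilon^{-1/n}\int_0^L\varrho^2dt$, where $\varrho(t)$ is an explicit joint spectral radius. For small $\varrho$, this is attained up to a factor $\ln(1/\varrho)$ in the integrand.**

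***Index Terms*—Brascamp–Lieb inequality, high-order systems, joint spectral radius, privacy, time-varying resource allocation.**

## I. Introduction

Agents that divide a resource optimally must agree on a price and on their shares. They need not, at first sight, disclose how their costs behave away from the optimum. For quadratic costs, that information is the Hessian matrix. It is sensitive: the Hessian of a generator tells a competitor how the generator would respond to any other price.

For time-varying problems, the method of [2] communicates estimates of averaged inverse Hessians. Ding, Ren, and Meng [1] showed that signum coupling makes this unnecessary, even for high-order agents with nonidentical time-varying Hessians. They give two algorithms that exchange only vectors, and recommend the one with virtual states when privacy matters. Over ideal links, their coupling can look perfectly private: along the optimal trajectory, the transmitted signals are just the optimal price and its derivatives (Remark 1).

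This article asks how much of that privacy survives when messages are sampled or delayed, whatever virtual states and noise are used. Two instances with the same resources, optimal allocations, and price are called twins. Any ability to distinguish twins is information beyond the solution. For an eavesdropper on all links and agents without shared keys, three results are proved.

1. Every algorithm with small tracking error $\epsilon$ has worst-case leakage per unit time at least of order $\epsilon^{-1/n}\varrho(t)^2$, where $\varrho(t)$ is computed from the two sets of Hessians (Theorem 1). The instances used are exact twins for constant Hessians. Otherwise, they are twins up to $O(\epsilon^{1+1/n})$, far below the tracking error.
2. A sampled-data algorithm with vector messages attains the optimal worst-case order over all twins with nearby Hessians (Theorem 2 and Corollary 1). The largest Hessian discrepancy that can be uniformly hidden for time $L$ has order $\epsilon^{1/(2n)}/\sqrt L$.
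3. For each pair of Hessian trajectories with small $\varrho$, an algorithm designed for that pair matches the lower bound up to a logarithm of $\varrho$ (Theorem 3). For the approximate twins above, leakage $o(\epsilon^{-1/n})$ is possible exactly when $\varrho$ vanishes on the horizon (Corollary 2).

*Comparison With Related Works:* Reconstruction of quadratic costs from the iterates of gradient methods is studied in [3]. The impossibility result in [4, Proposition IV.2] concerns noise added to asymptotically stable dynamics, and compares instances with different optimizers. Here, the algorithm is arbitrary and the optimizers agree. Information-theoretic privacy bounds for static averaging and aggregation appear in [5], [6]. Private solvers such as [7] rely on links that the adversary cannot read.

The closest conceptual precedents are the characterizations of privately computable finite functions [8], [9], and the proof that a Walrasian double auction cannot be run privately by deterministic sequential queries [10]. These decide whether privacy is possible for a one-shot computation. They give no rate in terms of accuracy, smoothness, or curvature.

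Several tools are borrowed. The factorization of message probabilities and the exchange of factors between instances come from communication complexity [11]. They are combined here with Lieb's theorem [12], [13]; Brascamp–Lieb inequalities were used for other converses in [14]. Lemma 3 uses multinorms [15] and a rescaling in the spirit of [16]. The algorithms build on prediction and correction [17] and on geometrically shrinking noise [18].

## II. Preliminaries

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or induced norm, and $\|v\|_P^2=v^\top Pv$. Constants are positive and depend only on $N,d,n$ and the bounds in Assumption 2, unless stated otherwise. The constant $C$ may change between occurrences.

### B. Statistical Distance

The Bhattacharyya coefficient of two probability measures is $\mathrm{BC}=\int\sqrt{d\mathbb P\,d\mathbb P'}$. The following facts are standard. The least sum of the two error probabilities of a test between the measures lies in $[\mathrm{BC}^2/2,\mathrm{BC}]$. Applying one measurable map to both cannot decrease $\mathrm{BC}$. Changing one measure by $\delta$ in total variation changes $\mathrm{BC}$ by at most $\sqrt{2\delta}$.

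*Standard noise* has independent entries with density $\varphi(u)=\cos^2(\pi u/2)$ on $[-1,1]$.

*Lemma 1:* Consider two laws for a finite scalar sequence, each of the form $y_l=m_l(y_1,\dots,y_{l-1})+s_l\xi_l$, with standard noise $\xi$ and common scales $s_l>0$. Suppose that the two means differ by at most $v_ls_l$ on every history possible under the first law, where $v_l\le1/2$. Then $-\ln\mathrm{BC}\le2\sum_lv_l^2$.

*Proof:* The derivative of $\sqrt\varphi$ has squared $L^2$ norm $\pi^2/4$. Hence, for $|v|\le1/2$, the coefficient of $\varphi$ and its translate by $v$ is at least $1-\pi^2v^2/8\ge e^{-2v^2}$. Integrate out the $y_l$ from last to first. ∎

### C. Brascamp–Lieb Inequality

*Lemma 2 ([12], [13]):* Let $B_1,\dots,B_p$ be surjective linear maps from one Euclidean space to others. The least $\mathsf B$ such that

$$\int\prod_l\phi_l(B_lx)^{1/2}\,dx\le\mathsf B\prod_l\Big(\int\phi_l\Big)^{1/2}$$

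for all nonnegative integrable $\phi_l$ is unchanged if the $\phi_l$ are restricted to the Gaussians $\exp(-\pi u^\top P_lu)$, $P_l\succ0$.

### D. Graph Theory

The agents form the node set $\mathcal V=\{1,\dots,N\}$ of an undirected graph, with $N\ge2$.

*Assumption 1:* Any two agents are joined by a path.

Thus, any value can be announced to all agents by relaying it.

## III. Problem Statement

The agents obey

$$q_i^{(n)}=u_i,\qquad q_i\in\mathbb R^d,\tag{1}$$

from arbitrary fixed initial states at $t=-1$. On $[0,L]$, where $L\ge1$, they must track the solution $q^\star(t)$ of

$$\min_q\sum_i\Big(\tfrac12q_i^\top H_i(t)q_i+g_i(t)^\top q_i\Big)\quad\text{subject to}\quad\sum_iq_i=\sum_ic_i(t).\tag{2}$$

Only agent $i$ knows the data $(H_i,g_i,c_i)$. An *instance* is a collection of data satisfying the following assumption, which is of the type used in [1].

*Assumption 2:* The data are $n$ times continuously differentiable. For given $0<\underline h<\bar h$ and $\bar g>0$, they satisfy $\underline hI\preceq H_i\preceq\bar hI$, $\|H_i^{(l)}\|\le\bar h$, and $\|g_i^{(l)}\|,\|c_i^{(l)}\|\le\bar g$ for $0\le l\le n$.

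Set $\kappa=\bar h/\underline h$, $K_i=H_i^{-1}$, $S=\sum_iK_i$, and $b_i=-K_ig_i-c_i$. The optimality conditions give the price, or Lagrange multiplier, and the allocations:

$$\mu^\star=S^{-1}\sum_jb_j,\qquad q_i^\star-c_i=b_i-K_i\mu^\star.\tag{3}$$

Their derivatives of orders $0,\dots,n$ are bounded by a constant.

*Definition 1 (Protocol):* The agents hold independent private random seeds. They send a finite or countable sequence of messages $y=(y_1,y_2,\dots)$, called the *transcript*, with a fixed order of senders. Each message takes values in a Polish space and is a Borel function of the sender's data, its seed, and earlier messages. Each $q_i(t)$ is a Borel function of agent $i$'s data, its seed, and $y$. A protocol is *$(\epsilon,\delta)$-accurate* if, on every instance, with probability at least $1-\delta$,

$$\max_i\sup_{0\le t\le L}\|q_i(t)-q_i^\star(t)\|\le\epsilon.$$

This covers sampled-data algorithms, including those of [1, Remark 6]. It also covers continuous transmission with a fixed positive delay, by treating signal segments as messages. The lower bound even permits agents to know their own future data. The algorithms constructed below are causal.

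*Definition 2 (Twins and Leakage):* Two instances are *$\sigma$-twins* if they have the same $c_i$, and their prices and individual optimal allocations differ by at most $\sigma$ at all times. They are *exact twins* if $\sigma=0$. The *leakage* of a protocol on two instances is $-\ln\mathrm{BC}$ of the two transcript laws.

As in differential privacy, the eavesdropper knows both candidate instances and tries to identify the actual one.

*Remark 1:* The sequential order of messages is essential. With $D=d/dt$ and $\mu_i=-H_iq_i-g_i$, algorithm (65) of [1] reads

$$(D+\beta)^n(q_i-c_i)=\gamma\sum_{j\text{ adjacent to }i}\operatorname{sgn}\big[(D+\beta)^{n-1}(\mu_i-\mu_j)\big].$$

At $q=q^\star$, every signum has argument zero. The left-hand sides are bounded and sum to zero, so they are realized by bounded flows on a spanning tree. Hence, $q^\star$ is a Filippov solution for large $\gamma$. Along it, only $\mu^\star$ and its derivatives are transmitted, and exact twins are indistinguishable.

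## IV. Hessian Leakage for Networked High-Order Agents

This section introduces the quantity $\varrho$, proves the lower bound, and then gives two algorithms.

### A. Alternating Spectral Radius

Let $H=(H_i)$ and $H'=(H_i')$ satisfy Assumption 2. At each time, define

$$\Delta_i=K_i'-K_i,\qquad R_i=\Delta_i(S+\Delta_i)^{-1},\tag{4}$$

$$\varrho=\lim_{k\to\infty}\ \max_{i_l\ne i_{l+1}\ \forall l}\ \|R_{i_1}R_{i_2}\cdots R_{i_k}\|^{1/k}.\tag{5}$$

Since $S+\Delta_i$ is a sum of $N$ inverse Hessians, $\|R_i\|\le\kappa$ and $\varrho\le\kappa$. The number $\varrho$ is the joint spectral radius of $\{e_ie_j^\top\otimes R_i:i\ne j\}$, where the $e_i$ are the coordinate vectors of $\mathbb R^N$. The joint spectral radius depends continuously on the matrices [19], so $\varrho(t)$ is continuous.

For $x=(x_1,\dots,x_N)\in\mathbb R^{Nd}$, let

$$A_ix=x_i,\qquad A_i'x=x_i+(\mathbf Rx)_i,\qquad(\mathbf Rx)_i=R_i\sum_{j\ne i}x_j.$$

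Suppose that an instance with Hessians $H$ has $b_i=x_i$. By (3), its exact twin with Hessians $H'$ has

$$b_i'=x_i+\Delta_iS^{-1}\sum_jx_j=(I+\Delta_iS^{-1})A_i'x,\tag{6}$$

where the last equality uses $I+\Delta_iS^{-1}=(I-R_i)^{-1}$. Thus, agent $i$ observes $A_ix$ in one instance and $A_i'x$ in the other.

For $J\subseteq\mathcal V$, let $A_J$ have block rows $A_i'$ for $i\in J$ and $A_i$ otherwise. From $A_Jx$, one computes

$$\sum_{i\notin J}b_i+\sum_{i\in J}b_i'=\Big(S+\sum_{i\in J}\Delta_i\Big)S^{-1}\sum_jx_j.$$

This determines $S^{-1}\sum_jx_j$, and then $x$ by (6). Therefore, $A_J$ is invertible, and a constant $\Gamma\ge1$ bounds all $\|A_i'\|$ and $\|A_J^{-1}\|$. Write $D_J=|\det A_J|$.

*Lemma 3:* If there are matrices $P_i\succ0$ such that

$$\|R_iv\|_{P_i}\le\theta\|v\|_{P_j}\quad\text{for all }v\text{ and }i\ne j,\tag{7}$$

then $\varrho\le\theta$. Conversely, let $\sqrt d\,\varrho<\theta\le1$. After an orthogonal change of coordinates in each block, there are weights $w_1,\dots,w_{Nd}$ with

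$$|\mathbf R_{\alpha\alpha'}|\,w_{\alpha'}\le\theta w_\alpha,\qquad1\le w_\alpha\le\Omega:=(\kappa/\theta)^{Nd-1}.\tag{8}$$

*Proof:* Iterating (7) proves the first claim. For the second, put $\lambda=\theta/\sqrt d>\varrho$ and

$$|v|_j=\sup\lambda^{-k}\|R_{i_1}\cdots R_{i_k}v\|.$$

The supremum is over the empty product and all products in (5) with $i_k\ne j$. These are finite norms, and $|R_iv|_i\le\lambda|v|_j$ for $i\ne j$. John's ellipsoid theorem gives $P_j$ with $\|v\|_{P_j}\le|v|_j\le\sqrt d\|v\|_{P_j}$. Hence, (7) holds.

Diagonalize each $P_j$. Label the coordinates so that the inverse square roots of the eigenvalues satisfy $v_1\le\dots\le v_{Nd}$. Then $|\mathbf R_{\alpha\alpha'}|\le\min\{\kappa,\theta v_\alpha/v_{\alpha'}\}$. Set

$$w_1=1,\qquad w_{\alpha+1}=w_\alpha\min\{v_{\alpha+1}/v_\alpha,\ \kappa/\theta\}.$$

If $\alpha\le\alpha'$, then $w_\alpha/w_{\alpha'}\ge v_\alpha/v_{\alpha'}$. If $\alpha>\alpha'$, then $w_\alpha/w_{\alpha'}$ either equals $v_\alpha/v_{\alpha'}$ or is at least $\kappa/\theta$. Each case gives (8). ∎

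Let $\mathsf B$ be the constant of Lemma 2 for the $2N$ maps $A_i,A_i'$. The Cauchy–Schwarz inequality gives $\mathsf B\sqrt{D_JD_{J^c}}\le1$ for every $J$. The next lemma shows that $\varrho$ forces a gap in one of these inequalities.

*Lemma 4:* It holds that

$$\chi:=\mathsf B\min_J\sqrt{D_JD_{J^c}}\le\exp\Big(-\frac{\varrho^2}{100\kappa^2}\Big).\tag{9}$$

*Proof:* Take Gaussians with matrices $P_i,P_i'$, and define

$$Q_J=\sum_{i\notin J}A_i^\top P_iA_i+\sum_{i\in J}A_i'^\top P_i'A_i'.$$

The matrix $Q=(Q_J+Q_{J^c})/2$ does not depend on $J$. Put $W_J=Q^{-1/2}Q_JQ^{-1/2}-I$. Then $W_{J^c}=-W_J$, so $\lambda:=\max_J\|W_J\|<1$.

The ratio attained by these Gaussians in Lemma 2 is $\mathsf b=(\det Q)^{-1/2}\prod_i(\det P_i\det P_i')^{1/4}$. For every $J$,

$$\mathsf b^4(D_JD_{J^c})^2=\frac{\det Q_J\det Q_{J^c}}{(\det Q)^2}=\det(I-W_J^2)\le1-\|W_J\|^2.$$

Thus, $\mathsf b\min_J\sqrt{D_JD_{J^c}}\le e^{-\lambda^2/4}$. By Lemma 2, it suffices to prove $\varrho\le5\kappa\lambda$.

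This is immediate if $\lambda>1/5$. Otherwise, $Q\preceq\frac54Q_\emptyset$, and

$$|x^\top(Q_{\{i\}}-Q_\emptyset)\tilde x|\le\tfrac52\lambda\|x\|_{Q_\emptyset}\|\tilde x\|_{Q_\emptyset}.$$

Here, $Q_\emptyset=\operatorname{diag}\{P_1,\dots,P_N\}$. The $(i,i)$ block of $Q_{\{i\}}-Q_\emptyset$ is $P_i'-P_i$, so $P_i'\succeq P_i/2$. For $j\ne i$, its $(i,j)$ block is $P_i'R_i$, so

$$\tfrac12\|R_iv\|_{P_i}^2\le(R_iv)^\top P_i'R_iv\le\tfrac52\lambda\|R_iv\|_{P_i}\|v\|_{P_j}.$$

Lemma 3 now gives $\varrho\le5\lambda$. ∎

### B. Lower Bound for Arbitrary Protocols

*Theorem 1:* There are constants $C_0,C_1,\epsilon_0$ with the following property. Let $H,H'$ satisfy Assumption 2, let $0<\epsilon\le\epsilon_0$, and set

$$T=C_1\epsilon^{1/n}\le1,\qquad m=\lfloor L/T\rfloor,\qquad t_k=(k-\tfrac12)T.$$

For every $(\epsilon,\delta)$-accurate protocol, there are $C_0\epsilon^{1+1/n}$-twins with Hessians $H,H'$ whose transcript laws satisfy

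$$\mathrm{BC}\le\exp\Big(-\frac1{400\kappa^22^N}\sum_{k=1}^m\varrho(t_k)^2\Big)+\sqrt{2N\delta}.\tag{10}$$

If $H,H'$ are constant, the twins can be chosen exact.

*Proof:* The argument has four steps. A superscript $k$ on a quantity from Section IV-A means its value at $t_k$. Set

$$r=4N^{3/2}\kappa\epsilon,\qquad s=\sqrt N\,\Gamma^2r,\qquad a=4Nds.$$

*Step 1 (A family of twins):* Fix a smooth function $\psi$ supported in $(-1/2,1/2)$ with $\psi(0)=1$. Let $\psi_k(t)=\psi((t-t_k)/T)$. Draw $x=(x^1,\dots,x^m)$ uniformly from $([-a,a]^{Nd})^m$. Define two sets of data by $c_i=0$, $g_i=-H_ib_i$, and $g_i'=-H_i'b_i'$, where

$$b_i(t)=\sum_k\psi_k(t)A_ix^k,\qquad b_i'(t)=\sum_k\psi_k(t)\big[I+\Delta_i(t_k)S(t_k)^{-1}\big]A_i'^{\,k}x^k.\tag{11}$$

The derivatives of $g_i,g_i'$ of orders $0,\dots,n$ are bounded by $CaT^{-n}$. Choose $C_1$ to make this at most $\bar g$, and then $\epsilon_0$ to make $T\le1$. Both sets of data are now instances.

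On the $k$th window, each solution is $\psi_k(t)$ times a matrix function applied to $x^k$. The two matrix functions are $C$-Lipschitz, and they agree at $t_k$ by (6). The solutions therefore differ by at most $CaT\le C_0\epsilon^{1+1/n}$. They coincide for constant Hessians.

Let $\mathbb P,\mathbb P'$ be the two joint laws of $(x,y)$. Their coefficient is the average over $x$ of the coefficients of the transcript laws. It thus suffices to prove (10) for $\mathrm{BC}(\mathbb P,\mathbb P')$.

Steps 2 and 3 do so for protocols with finitely many possible transcripts. They use only the following accuracy property: in the unprimed experiment, all $\|q_i(t_k)-q_i^\star(t_k)\|$ are at most $2\epsilon$ with probability at least $1-\delta$.

*Step 2 (The transcript locates $x$):* In the unprimed experiment, let $U_i$ consist of $(x_i^k)_k$ and agent $i$'s seed. The $U_i$ are independent. The event that the transcript equals $y$ is a product set, so they remain independent given $y$.

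Resample $U_i$ from its conditional law given $y$, obtaining coefficients $\tilde x_i^k$. The new execution has the same distribution and the same transcript as the old one. The outputs of any agent $j\ne i$ are unchanged. Both executions are accurate with probability at least $1-2\delta$, and then (3) gives

$$\|K_j(t_k)S(t_k)^{-1}(x_i^k-\tilde x_i^k)\|\le4\epsilon\quad\text{for all }k.$$

Hence, $\|x_i^k-\tilde x_i^k\|\le4N\kappa\epsilon$ for all $k$. For each $y$, fix a value of the resample whose conditional failure probability is no larger than the average. Doing this for every $i$ gives an estimate $\hat x(y)$ such that

$$G=\{\|x^k-\hat x^k(y)\|\le r\ \ \forall k\}\quad\text{satisfies}\quad\mathbb P(G^c)\le2N\delta.$$

By the Cauchy–Schwarz inequality, $G^c$ contributes at most $\sqrt{2N\delta}$ to the coefficient.

*Step 3 (The contribution of $G$):* For $u\in(\mathbb R^d)^m$, give agent $i$ the unprimed data in (11) with $u^k$ in place of $A_ix^k$. Let $\phi_i(y,u)$ be the probability that it produces each of its messages in $y$ when fed the preceding part of $y$. Set $\phi_i=0$ if those data violate Assumption 2. Define $\phi_i'$ likewise, with $u^k$ in place of $A_i'^{\,k}x^k$.

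If the agents in $J$ hold primed data and the others hold unprimed data, the transcript has law

$$p_J(y|x)=\prod_{i\notin J}\phi_i\big(y,(A_ix^k)_k\big)\prod_{i\in J}\phi_i'\big(y,(A_i'^{\,k}x^k)_k\big).\tag{12}$$

Truncate $\phi_i$ to zero unless $\|u^k-A_i\hat x^k\|\le\Gamma r$ for all $k$. Truncate $\phi_i'$ in the same way around $A_i'^{\,k}\hat x^k$. Denote the resulting products (12) by $\bar p_J$. For every $J$, one has $\bar p_J=p_J$ on $G$, and

$$\bar p_J(y|x)>0\quad\Longrightarrow\quad\|x^k-\hat x^k(y)\|\le s\ \ \forall k.\tag{13}$$

By the pigeonhole principle, there is one set $J$ attaining the minimum in (9) on a set $\mathcal K$ of windows with

$$\sum_{k\in\mathcal K}\varrho(t_k)^2\ge2^{-N}\sum_{k=1}^m\varrho(t_k)^2.$$

Fix this $J$, and let $\mathcal I=\mathcal I(y)=\{k\in\mathcal K:\hat x^k(y)\in[-a+s,a-s]^{Nd}\}$.

Hold $y$ and the blocks $x^k$, $k\notin\mathcal I$, fixed. Let $m_i,m_i'$ be the integrals of the truncated factors over their arguments $u^k$, $k\in\mathcal I$. Apply the inequality in Lemma 2 to one window at a time, using Fubini's theorem. With integrals over the whole Euclidean space, this gives

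$$\int\sqrt{\bar p_\emptyset\bar p_{\mathcal V}}\,dx^{\mathcal I}\le\prod_{k\in\mathcal I}\mathsf B(t_k)\prod_i\sqrt{m_im_i'}.$$

A linear change of variables gives

$$\int\bar p_J\,dx^{\mathcal I}=\frac{\prod_{i\notin J}m_i\prod_{i\in J}m_i'}{\prod_{k\in\mathcal I}D_J(t_k)},$$

and similarly for $J^c$. Combining these formulas with the arithmetic–geometric mean inequality yields

$$\int\sqrt{\bar p_\emptyset\bar p_{\mathcal V}}\,dx^{\mathcal I}\le\Big(\prod_{k\in\mathcal I}\chi(t_k)\Big)\int\frac{\bar p_J+\bar p_{J^c}}2\,dx^{\mathcal I}.\tag{14}$$

By (13), the integrand on the right vanishes unless $x^k\in[-a,a]^{Nd}$ for all $k\in\mathcal I$. Wherever it is positive, $\mathcal I(y)$ contains

$$\mathcal K(x)=\{k\in\mathcal K:x^k\in[-a+2s,a-2s]^{Nd}\}.$$

Multiply (14) by the constant density of $x$, integrate the remaining blocks over their cubes, and sum over $y$. Since $\chi\le1$ and each truncated law has mass at most one, the contribution of $G$ is at most

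$$\mathbb E\prod_{k\in\mathcal K(x)}\chi(t_k)\le\prod_{k\in\mathcal K}\frac{1+\chi(t_k)}2.$$

Indeed, each $k\in\mathcal K$ belongs to $\mathcal K(x)$ independently, with probability $(1-2s/a)^{Nd}\ge1/2$. Lemma 4 and the bound $(1+e^{-u})/2\le e^{-u/4}$ on $[0,1]$ now give the first term of (10).

*Step 4 (General messages):* Encode each message injectively and measurably as an infinite bit string. Work under the equal mixture of the two experiments. By martingale convergence, any output or finite set of message bits can be approximated in probability by a function of the agent's data, its seed, and finitely many bits of the messages on which it depends.

Apply this first to the outputs $q_i(t_k)$. The approximations use finitely many bits, all from some $y_1,\dots,y_\ell$. Next, for $l=\ell,\dots,1$, approximate the bits of $y_l$ used so far.

For any $\delta'>0$, this produces a protocol with finitely many transcripts that has the following property in each experiment. Outside an event of probability $\delta'$, its transcript is a fixed selection of the original bits, and its outputs are within $\epsilon$ of the original outputs.

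Steps 2 and 3 apply to this protocol with $\delta+\delta'$ in place of $\delta$. By Section II-B, the original coefficient exceeds the new one by at most $2\sqrt{2\delta'}$. Letting $\delta'\to0$ completes the proof. ∎

*Remark 2:* The eavesdropper may be a participant that sees every message, such as the hub of a star. The exponent $1/n$ comes from Assumption 2: data with $n$ bounded derivatives can make order $\epsilon^{-1/n}$ independent excursions of size $\epsilon$ per unit time.

### C. Order-Optimal Algorithm With Vector Messages

*1) Prediction and Control:* Both algorithms estimate a signal $z(t)$ determined by the instance. It satisfies $\|z\|,\|z^{(n)}\|\le M$ for a constant $M$, and $\mu^\star=F(t)z$ for a public matrix $F$ with $\|F\|\le M$.

A *refinement with parameter $r$* is a finite exchange based on the data at one sampling time. It turns any public estimate of $z$ at that time with error at most $4^nr$ into one with error at most $r$, for all values of the seeds.

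*Lemma 5:* Suppose that refinements are available, and fix $\tau\in(0,1]$. There is a constant $C_2$ such that, for $\epsilon$ sufficiently small depending on $\tau$, a causal $(\epsilon,0)$-accurate protocol exists with sampling times

$$t_k=-\tau+kT\le L,\qquad k\ge0,\qquad T=\epsilon^{1/n}/C_2.$$

Its only communication is at most one refinement per sampling time, with a predetermined parameter $r_k\ge\epsilon/C$. Its control inputs are bounded independently of $\epsilon$.

*Proof:* Let $r_k=M\max\{2^{n-1-k},T^n\}$, and set $\hat z_k=0$ for $k<n$. For $k\ge n$, form the prediction

$$\sum_{l=1}^n(-1)^{l-1}\binom nl\hat z_{k-l}.$$

Suppose inductively that $\|\hat z_j-z(t_j)\|\le r_j$ for $j<k$. Since $r_{k-l}\le2^lr_k$, the prediction error is at most $(3^n-1)r_k+MT^n\le4^nr_k$. A refinement during $[t_k,t_{k+1})$ then produces $\hat z_k$ with error at most $r_k$.

For small $T$, one has $(n+2)T\le\tau/4$, and $r_k=MT^n$ whenever $t_k\ge-3\tau/4$. At these times, the local value $-K_i(t_k)[g_i(t_k)+F(t_k)\hat z_k]$ approximates $q_i^\star(t_k)$ within $CT^n$. Let $Z_k$ be the polynomial of degree less than $n$ interpolating these values at $t_{k-n},\dots,t_{k-1}$. It is known at $t_k$, and its error on $[t_k,t_{k+2}]$ is at most $CT^n$.

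Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to zero on $(-\infty,0]$ and one on $[1,\infty)$. For $t\ge-\tau/2$, define

$$\bar q_i=Z_{k-1}+\vartheta\big((t-t_k)/T\big)(Z_k-Z_{k-1}),\qquad t\in[t_k,t_{k+1}].$$

This reference is smooth and has error at most $CT^n$. The polynomial $Z_k-Z_{k-1}$ is bounded by $CT^n$ on this interval, so its $l$th derivative is bounded by $CT^{n-l}$. Thus, $\bar q_i$ and $\bar q_i^{(n)}$ are bounded independently of $T$, and so are the intermediate derivatives.

Let $q_i^\circ$ be the zero-input motion of (1). Apply as $u_i$ the $n$th derivative of $q_i^\circ+\vartheta(1+2t/\tau)(\bar q_i-q_i^\circ)$. Then $q_i=\bar q_i$ on $[0,L]$. Choose $C_2$ so that $CT^n\le\epsilon$. ∎

*2) Price Refinement:* Take $z=\mu^\star$ and $\tau=1$. A refinement consists of $2n$ stages, with $s=4^nr,\,4^nr/2,\dots,2r$. Each stage repeats the following update $\lceil2\kappa\rceil$ times, with fresh standard noise:

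$$y_i=b_i-K_i\hat\mu+\frac{s}{4\bar h\sqrt d}\,\xi_i,\qquad\hat\mu\leftarrow\hat\mu+\frac{\underline h}N\sum_iy_i.\tag{15}$$

The sum is accumulated and returned along a spanning tree. Every message therefore lies in $\mathbb R^d$.

*Theorem 2:* Let Assumptions 1 and 2 hold. For sufficiently small $\epsilon$, the protocol of Lemma 5 with (15) is $(\epsilon,0)$-accurate. There is a constant $\eta_0$ such that its leakage is at most

$$CL\epsilon^{-1/n}(\eta+\sigma/\epsilon)^2\tag{16}$$

on all $\sigma$-twins with $\sup_{i,t}\|H_i-H_i'\|\le\eta$, provided that $\eta+\sigma/\epsilon\le\eta_0$.

*Proof:* Let $e=\hat\mu-\mu^\star$. Since $\|I-\underline hS/N\|\le1-1/\kappa$, one update gives

$$\|e^+\|\le(1-1/\kappa)\|e\|+s/(4\kappa).$$

A stage starting with $\|e\|\le s$ preserves this bound and ends with $\|e\|\le s/4+\frac34s\exp(-2)<s/2$. Hence, (15) is a refinement, and Lemma 5 gives accuracy.

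By (3), the mean of $y_i$ is $q_i^\star-c_i-K_i(\hat\mu-\mu^\star)$. On any history possible under the first instance, the two means differ by at most $C(\eta s+\sigma)$. Since $s\ge\epsilon/C$, this is at most $C(\eta+\sigma/\epsilon)$ times the noise scale. There are at most $CL\epsilon^{-1/n}$ scalar announcements, and the transcript is a fixed function of them. Lemma 1 gives (16) for small $\eta_0$. ∎

*Corollary 1:* Under Assumptions 1 and 2, let $\mathcal L_\epsilon(\eta)$ be the infimum, over $(\epsilon,0)$-accurate protocols, of the supremal leakage on exact twins with $\sup_{i,t}\|H_i-H_i'\|\le\eta$. For all $L\ge1$ and sufficiently small $\epsilon$ and $\eta$,

$$C^{-1}L\eta^2\epsilon^{-1/n}\le\mathcal L_\epsilon(\eta)\le CL\eta^2\epsilon^{-1/n}.$$

*Proof:* The upper bound is Theorem 2. For the lower bound, take $H_i=\underline hI$ and $H_i'=(\underline h+\eta)I$ for all $i$. The $R_i$ are then the same scalar matrix, and $\varrho\ge\eta/C$. Apply Theorem 1 with $m\ge L/(2T)$. ∎

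*Remark 3:* Keeping $\mathrm{BC}\ge1/2$ on all these twins is therefore possible up to $\eta$ of order $\epsilon^{1/(2n)}/\sqrt L$, and no further. By (10), allowing failure probability $\delta\le1/(32N)$ does not change this order.

*Remark 4:* The tolerance $\sigma=C_0\epsilon^{1+1/n}$ in Theorem 1 does not by itself force leakage. For equal Hessians and this tolerance, (16) is $O(L\epsilon^{1/n})$, which tends to zero.

### D. Algorithm for a Given Pair of Hessian Trajectories

The number $\varrho$ can be much smaller than $\|H-H'\|$. To exploit this, let the candidates $H,H'$ be public. The protocol must still be accurate on every instance.

*Theorem 3:* Under Assumptions 1 and 2, there is a constant $\theta_0<1$ with the following property. Fix $H,H'$, $\tau\in(0,1]$, and $\nu>0$ such that

$$\theta(t):=\sqrt d\,\varrho(t)+\nu\le\theta_0\quad\text{on }[-\tau,L].$$

For $\epsilon$ sufficiently small depending on $\tau$, there is a causal $(\epsilon,0)$-accurate protocol whose leakage on all $\nu^{Nd}\epsilon$-twins with Hessians $H,H'$ is at most

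$$C\sum_k\theta(t_k)^2\ln\frac1{\theta(t_k)},\tag{17}$$

where the $t_k$ are the sampling times of Lemma 5.

*Proof:* Apply Lemma 5 to $z_i=q_i^\star-c_i+K_i\mu^\star$. Here, $K_i$ belongs to the candidate $H$, while the other quantities belong to the actual instance. Then $\mu^\star=S^{-1}\sum_iz_i$.

At a sampling time, each agent first announces whether its Hessian is one of its two candidates, without saying which. If any answer is negative, all agents disclose their actual Hessians and vectors $b_i$, which determine $z$.

Otherwise, by (3) and (6), an agent with $H_i$ knows $z_i$, and an agent with $H_i'$ knows $(z+\mathbf Rz)_i$. Use the coordinates and weights of (8), and start with $s=4^nr$. The public estimate satisfies

$$|\hat z_\alpha-z_\alpha|\le sw_\alpha\quad\text{for all }\alpha.\tag{18}$$

In each round, the owner $i$ of coordinate $\alpha$ announces

$$y_\alpha=\frac{sw_\alpha}4\xi_\alpha+\begin{cases}z_\alpha,&\text{if it has }H_i,\\(z+\mathbf Rz)_\alpha-(\mathbf R\hat z)_\alpha,&\text{if it has }H_i'.\end{cases}$$

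The two rules agree when $H_i=H_i'$. After the round, set $\hat z=y$ and halve $s$.

By (8), $|(\mathbf R(z-\hat z))_\alpha|\le Nd\,\theta sw_\alpha$. Thus, (18) is preserved if $\theta_0\le1/(4Nd)$. Stop as soon as $s\Omega\sqrt{Nd}\le r$. This is a refinement with at most $C\ln(1/\theta)$ rounds, and $s\ge\epsilon/(C\Omega)$ in every round.

On twins with Hessians $H,H'$, every initial answer is positive. With $\sigma=\nu^{Nd}\epsilon$, their signals $z$ differ by at most $C\sigma$. On any history possible under the unprimed instance, the two means of $y_\alpha$ therefore differ by at most $Nd\,\theta sw_\alpha+C\sigma$. Relative to the noise scale, this is at most

$$4Nd\,\theta+C\nu^{Nd}\Omega\le C\theta.$$

For small $\theta_0$, Lemma 1 gives (17). ∎

*Corollary 2:* Under Assumptions 1 and 2, let $\mathcal L_\epsilon(H,H')$ be the infimum, over $(\epsilon,0)$-accurate protocols, of the supremal leakage on $C_0\epsilon^{1+1/n}$-twins with Hessians $H,H'$. Then

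$$\liminf_{\epsilon\to0}\epsilon^{1/n}\mathcal L_\epsilon(H,H')\ge C^{-1}\int_0^L\varrho^2\,dt.$$

If $\varrho\le\theta_0/(2\sqrt d)$ on $[0,L]$, then also

$$\limsup_{\epsilon\to0}\epsilon^{1/n}\mathcal L_\epsilon(H,H')\le C\int_0^L\varrho^2\ln(1/\varrho)\,dt,$$

with the integrand taken as zero where $\varrho=0$. In particular, for any $H,H'$, the leakage $\mathcal L_\epsilon(H,H')$ is $o(\epsilon^{-1/n})$ if and only if $\varrho\equiv0$ on $[0,L]$. For constant Hessians, the same statements hold with exact twins.

*Proof:* Since $\varrho$ is continuous, the sums in (10) and (17), multiplied by their grid spacings, converge to the corresponding integrals. For fixed $\nu$, one has $C_0\epsilon^{1+1/n}\le\nu^{Nd}\epsilon$ for small $\epsilon$. In Theorem 3, let $\epsilon\to0$ and then $\tau,\nu\to0$. ∎

## V. Illustrative Examples

### A. Economic Dispatch

For one resource, the $R_i$ are scalars, and (5) gives $\varrho^2=\max_{i\ne j}|R_iR_j|$. Thus, $\varrho(t)=0$ exactly when at most one generator has different curvatures in the two instances at time $t$. Discrepancies at several generators can avoid the rate $\epsilon^{-1/n}$ if they occur at disjoint times, but not if they overlap. For $n=2$, the threshold in Remark 3 is $\epsilon^{1/4}/\sqrt L$.

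### B. Two Agents and Two Resources

For $N=2$, $\varrho^2$ is the spectral radius of $R_1R_2$. Let $K_1=K_2=I/2$, with $\underline h<2<\bar h$, and take

$$R_1=\lambda\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad R_2=\lambda vv^\top,\qquad v=\begin{bmatrix}\cos\omega\\\sin\omega\end{bmatrix}.$$

For small $\lambda\ne0$, these arise from the admissible symmetric changes $\Delta_i=(I-R_i)^{-1}-I$. Direct calculation gives $\varrho^2=\lambda^2|\sin2\omega|$.

At $\omega=0$, both Hessians change, $R_1$ is invertible, and $R_1R_2\ne0$. Nevertheless, Theorem 3 makes the leakage on exact twins arbitrarily small at any fixed small $\epsilon$, by letting $\nu\to0$. For $0<\omega<\pi/2$, the least leakage has order $\epsilon^{-1/n}$.

### C. Redistribution of Curvature

Suppose that at some time in $[0,L]$, $\sum_i\Delta_i=0$ but not all $\Delta_i$ vanish. For example, two agents may swap distinct Hessians. Then $\varrho>0$ at that time.

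To see this, assume $\varrho=0$. Then $\mathbf R$ is nilpotent, so $\det A_{\mathcal V}=1$. The map $x\mapsto b'$ in (6) has determinant $\det(I+S^{-1}\sum_i\Delta_i)=1$. Consequently,

$$\sum_i\ln\det(I+\Delta_iS^{-1})=0=\sum_i\operatorname{tr}(\Delta_iS^{-1}).$$

Each $\Delta_iS^{-1}$ is similar to a symmetric matrix with eigenvalues greater than $-1$. Since $\ln(1+u)<u$ for $u\ne0$, all $\Delta_i$ must vanish, a contradiction. By Corollary 2, every such redistribution forces leakage at least of order $\epsilon^{-1/n}$.

## VI. Conclusion

Tracking a time-varying optimal allocation does not require sending Hessians, but over public links without shared keys it generally reveals them. For small $\epsilon$ and $\eta$, the optimal worst-case leakage of sequential protocols has order $L\eta^2\epsilon^{-1/n}$, and vector messages suffice to attain it. For a given pair of Hessian trajectories, the alternating spectral radius decides whether this rate can be avoided.

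Two questions remain open. One is whether the logarithm in Corollary 2 is necessary. The other is whether its lower bound holds for exact twins when the Hessians are nonconstant.
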